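\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,amsfonts,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Bh}{\mathcal{B}_h}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\allowdisplaybreaks

\begin{document}

\title[Controllability in law in infinite dimensions]
{A dimension-free entropy criterion for controllability in law of
evolution equations driven by cylindrical fractional Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

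\noindent\textbf{Abstract} We determine which laws the whole state of a
parabolic equation in a Hilbert space can attain under non-anticipating controls
of finite energy. The noise is an additive cylindrical fractional Brownian motion
whose stochastic convolution is continuous in the state space, and the control
operator is onto. For the linear equation, the least energy is comparable to a
fractional integral of the relative Fisher information along the heat flow, with
constants independent of the dimension. This is proved for every analytic
semigroup when $H>1/2$, and for negative definite self-adjoint generators when
$1/4<H\le1/2$. The reachable laws do not change when Lipschitz impulses,
Lipschitz terms with infinite delay and a neutral term of distributed type are
added. For the heat equation on an interval, the result covers every $H$ for
which the solution has values in $L^2$.

\medskip
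\noindent\textbf{AMS Subject Classification:} 93B05, 60G22, 60H15, 35R10, 94A17.

\section{Introduction}

A controllability theorem should say which terminal states a system can be made
to reach. When the system is random, a natural target is the probability law of
the terminal state, and the control should use only the noise that has already
occurred. We study this problem for the equation
\begin{equation}\label{eq1}
\begin{split}
d[x(t)-g(t,x_t)]&=[Ax(t)+f(t,x_t)+Bu(t)]\,dt+dB^H(t),\quad t\in[0,T],\\
x(t_k^+)-x(t_k^-)&=I_k(x(t_k^-)),\quad k=1,\dots,m,\\
x(t)&=\varphi(t),\quad t\le0 .
\end{split}
\end{equation}
The operator $A$ generates an analytic semigroup $S(t)$ on a real separable
Hilbert space $X$, and $B^H$ is a cylindrical fractional Brownian motion (fBm) on
$X$. The operator $B$ is bounded from a Hilbert space $U$ to $X$. We write
$x_t(\theta)=x(t+\theta)$, $\theta\le0$, for the history, and
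$0<t_1<\dots<t_m<T$ are fixed. A constant invertible noise coefficient $\sigma$
is removed by passing to $\sigma^{-1}x$.

Lakhel \cite{lakhel} considered this class of equations with trace-class noise
and $H>1/2$, assuming that $u\mapsto\int_0^TS(T-s)Bu(s)\,ds$ can be inverted on
$X$. Two difficulties remain after that work. For a compact semigroup, the
assumption forces $\dim X<\infty$ \cite{trig}. Also, the control used there
contains the stochastic convolution at time $T$, so it depends on the future of
the noise. What a non-anticipating controller can achieve in infinite dimensions
is thus left open. For the difficulty of matching a stochastic integral by an
adapted drift, see \cite{lyz}.

For Brownian noise and $B=I$, the answer goes back to F\"ollmer \cite{follmer};
see also \cite{daipra,lehec}. The least energy needed to reach $\mu$ is
$2\Ent(\mu|\gamma)$, where $\gamma$ is the uncontrolled law and $\Ent$ is
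relative entropy. Gaussian targets for finite-dimensional Brownian systems are
studied in \cite{cgp,glz}. When $H\ne1/2$, Girsanov's theorem measures the drift
in a fractional Sobolev norm in time instead of the energy norm, and this argument
no longer applies. Related work with fractional noise concerns bridges and
generative models \cite{tang,knoch}, adapted transport inequalities \cite{bl},
and the Besov regularity of finite-dimensional densities \cite{ot,agrt}. We know
of no characterization of the reachable laws of an infinite-dimensional state for
$H\neq1/2$.

We give one here. Let $\gamma$ be the law of $\int_0^TS(T-s)\,dB^H(s)$. Add
independent white noise of variance $\tau$ to both $\mu$ and $\gamma$, and let
$\I_\mu(\tau)$ be the relative Fisher information of the resulting laws. For the
linear equation with $B=I$ and zero data, we prove that the least energy is
bounded above and below by constant multiples of
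\begin{equation}\label{defJ}
\J_H(\mu)=\int_0^\infty \tau^{1-\frac1{2H}}\,\I_\mu(\tau)\,d\tau .
\end{equation}
The constants do not depend on $\dim X$. This holds for all analytic semigroups
if $H>1/2$, and for negative definite self-adjoint $A$ if $1/4<H\le1/2$, provided
the stochastic convolution is continuous in $X$. For \eqref{eq1}, with Lipschitz
coefficients, a distributed neutral term and $B$ onto, a law $\mu$ is reachable
exactly when $\J_H(\mu)<\infty$. The controls may use the whole past of the noise
and an independent randomization.

For $H>1/2$ and $\dim X<\infty$, the functional $\J_H$ is finite on every law
with a second moment. The obstruction in the range of \cite{lakhel} is therefore
invisible in any single finite-dimensional marginal. Among the consequences are a
fractional counterpart of the Feldman--H\'ajek criterion, and a necessary and
sufficient condition for anticipating controls to reach no more laws than adapted
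ones.

We borrow F\"ollmer's bridge measure, Talagrand's triangular coupling \cite{tal},
the relative de Bruijn identity \cite{verdu}, and the description of stochastic
localization by a Gaussian channel \cite{em}. Two further ingredients make the
estimates dimension-free. For $H>1/2$, the past of the noise at time $T-r$
contains an observation of the terminal convolution through white noise of size
$r^H$. For $H<1/2$, the difference between two smoothed entropies, suitably
weighted, is a Lyapunov functional.

Section 2 contains the estimates on the noise and on entropy. Section 3 states
and proves the controllability theorem and its corollaries. Section 4 applies
them to a neutral heat equation with memory.

\section{Preliminaries}

Let $W$ be a two-sided cylindrical Wiener process on $X$. Let $\mathcal G$ be a
$\sigma$-field independent of $W$ that carries a uniform random variable. The
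completed filtration $\F_t$ is generated by $\mathcal G$ and the increments of
$W$ on $(-\infty,t]$. Put
$$\alpha=H-\tfrac12,\qquad p=\tfrac1{2H},\qquad r_j=2^{-j}T,\qquad T_j=T-r_j.$$
We use the representation \cite{mvn}
$$B^H(t)=c_H\int_{-\infty}^t\big[(t-s)^\alpha-1_{s<0}(-s)^\alpha\big]\,dW(s).$$
Fix $M$ such that $\|S(t)\|+t\|AS(t)\|\le M$ for $0<t\le2T$. The convolution
$Z(t)=\int_0^tS(t-s)\,dB^H(s)$ is defined by
$$\langle Z(t),z\rangle=\langle B^H(t),z\rangle
+\int_0^t\langle B^H(s),A^*S(t-s)^*z\rangle\,ds,\qquad z\in D(A^*).$$
We assume throughout that $Z$ has a continuous $X$-valued version. Then
$\E\sup_{t\le T}|Z(t)|^2<\infty$ by Fernique's theorem. Set $\xi=Z(T)$, let
$\gamma=N(0,Q)$ be its law, and fix an orthonormal basis with $Qe_n=q_ne_n$.
Substitution gives
\begin{equation}\label{kernel}
\begin{split}
\xi&=\int_{-\infty}^T\big[\kappa(T-s)-1_{s<0}S(T)\kappa(-s)\big]\,dW(s),\\
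\kappa(x)&=c_H\Big[x^\alpha I+A\int_0^xS(x-y)y^\alpha\,dy\Big].
\end{split}
\end{equation}
Thus the covariance of $\xi-\E[\xi|\F_{T-r}]$ is
$$R(r)=\int_0^r\kappa(x)\kappa(x)^*\,dx,\qquad 0\le r\le T .$$
The constants implied by $\lesssim$ and $\asymp$ depend only on $H,T,M$, and on
$\lambda_*$ when Lemma \ref{lemB} is used.

\begin{lemma}\label{lemA}
Let $H>1/2$ and $0<r\le T$.
\begin{itemize}
\item[(i)] $\|Q\|\lesssim1$ and $\|AS(r)Q^{1/2}\|\lesssim r^{H-1}$.
\item[(ii)] $\int_0^rx^{2H-1}S(x)S(x)^*dx\lesssim R(r)$. In particular all $q_n>0$.
\item[(iii)] There is $C_0\asymp1$ with the following property. Put
$\tau_j=C_0r_j^{2H}$. There are centered cylindrical Gaussian variables
$\omega_i$, $i\ge1$, with covariances $(\tau_i-\tau_{i+1})I$, such that
$\xi,\omega_1,\omega_2,\dots$ are independent and
$O_j=\xi+\sum_{i\ge j}\omega_i$ is $\F_{T_j}$-measurable for every $j\ge1$.
\end{itemize}
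\end{lemma}

\begin{proof}
(i) The embedding of $L^{1/H}$ in the space of integrands for fBm
\cite[Chapter 5]{nualart} gives
$|Q^{1/2}z|\lesssim\|S(\cdot)^*z\|_{L^{1/H}(0,T;X)}$. This bounds $\|Q\|$. For the
second estimate, replace $z$ by $(AS(r))^*z$ and use $\|AS(x+r)\|\le M/(x+r)$.

(ii) Since $\alpha>0$, we have $\kappa(x)=c_H\alpha\int_0^xS(x-y)y^{\alpha-1}dy$.
Hence $\kappa'(x)w=\kappa(x)Aw+c_H\alpha x^{\alpha-1}w$ for $w\in D(A)$. Choose
$\chi\in C_c^\infty(1/2,1)$ with $c_H\alpha\int\chi(x)x^{\alpha-1}dx=1$, and
integrate this identity against $\chi(x/r)$. With
$\psi(x)=-r^{-\alpha}[r^{-1}\chi'(x/r)w+\chi(x/r)Aw]$ we obtain
\begin{equation}\label{repr}
w=\int_{r/2}^r\kappa(x)\psi(x)\,dx,\qquad
\|\psi\|_{L^2}\lesssim r^{-H}(|w|+r|Aw|).
\end{equation}
Take $w=S(r)w_0$ with $|w_0|\le1$ and pair with $z$. This gives
$$r^{2H}|S(r)^*z|^2\lesssim\int_{r/2}^r|\kappa(x)^*z|^2dx.$$
Integration against $dr/r$ proves (ii).

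(iii) We have $\|\kappa(x)\|\lesssim x^\alpha$ and
$\|A\kappa(x)\|\lesssim x^{\alpha-1}$. For the latter, use
$\|AS(x-y)\|\le M/(x-y)$ directly on $y<x/2$. On $y>x/2$, first subtract
$x^{\alpha-1}$ from $y^{\alpha-1}$; the subtracted term contributes
$x^{\alpha-1}(S(x/2)-I)$. As $\alpha>0$, it follows that
\begin{equation}\label{AR}
\|R(r)\|+r\|AR(r)\|\lesssim r^{2H}.
\end{equation}

Let $\mathsf G_j\subset L^2(\Omega)$ be the closed span of the increments of $W$
before $T_j$, and let $\mathsf E$ be the closed span of the variables
$\langle\xi,z\rangle$. Apply \eqref{repr} with $r=2r_j$ and $w=R(r_j)z$, and put
$$G=\E[\langle\xi,z\rangle|\F_{T_j}]
+\int_{T_{j-1}}^{T_j}\langle\psi(T-s),dW(s)\rangle\in\mathsf G_j .$$
Then $\E[G\langle\xi,z'\rangle]=\langle(Q-R(r_j))z,z'\rangle+\langle R(r_j)z,z'\rangle
=\langle Qz,z'\rangle$. So $G-\langle\xi,z\rangle\perp\mathsf E$. By \eqref{repr}
and \eqref{AR}, this difference has variance at most $C_1r_j^{2H}|z|^2$.

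Let $G_j(z)$ be the element of least norm in $\mathsf G_j$ for which
$N_j(z):=G_j(z)-\langle\xi,z\rangle$ is orthogonal to $\mathsf E$. It is linear in
$z$ and orthogonal to $\mathsf G_j\cap\mathsf E^\perp$, and
$\Cov N_j\le C_1r_j^{2H}I$. For $k>j$, the variable $N_j(z)-N_{j+1}(z)$ lies in
$\mathsf G_k\cap\mathsf E^\perp$, so it is orthogonal to every $N_k(z')$. Hence
the differences $N_j-N_{j+1}$ and $\xi$ are mutually independent, and
$\Cov(N_j-N_{j+1})\le C_1r_j^{2H}I$.

Take $C_0=2C_1$, so that $\tau_j-\tau_{j+1}\ge C_1r_j^{2H}$. Choose independent
$\mathcal G$-measurable centered cylindrical Gaussian variables $U_i$ with
covariances $(\tau_i-\tau_{i+1})I-\Cov(N_i-N_{i+1})$. Put
$\omega_i=N_i-N_{i+1}+U_i$. Then $O_j=G_j+\sum_{i\ge j}U_i$, which is
$\F_{T_j}$-measurable.
\end{proof}

\begin{lemma}\label{lemB}
Let $0<H<1$, and suppose that $-A$ is self-adjoint with an orthonormal eigenbasis
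and eigenvalues $\lambda_n\ge\lambda_*>0$. This basis diagonalizes $Q$ and $R(r)$,
and we take it for $(e_n)$. The eigenvalues $R_n(r)$ increase strictly in $r$,
and for $0<r\le T$,
$$q_n\asymp\lambda_n^{-2H},\qquad R_n(r)\asymp\min(r,\lambda_n^{-1})^{2H},\qquad
q_n-R_n(r)\lesssim\lambda_n^{-2}r^{2H-2}.$$
\end{lemma}

\begin{proof}
On an eigenvector, $\kappa(x)$ acts as $c_H\lambda^{-\alpha}\phi(\lambda x)$, where
$$\phi(y)=e^{-y}y^\alpha+\int_0^ye^{-(y-z)}(y^\alpha-z^\alpha)\,dz.$$
This function is analytic on $(0,\infty)$, is equivalent to $y^\alpha$ at $0$, and
is $O(y^{\alpha-1})$ at infinity. In particular $\phi\in L^2(0,\infty)$. By
\eqref{kernel}, $R_n(r)=c_H^2\lambda_n^{-2H}\int_0^{\lambda_nr}\phi^2$ and
$$0\le q_n-R_n(r)\le2c_H^2\lambda_n^{-2H}\Big(\int_{\lambda_nr}^\infty\phi^2
+e^{-2\lambda_nT}\int_0^\infty\phi^2\Big).$$
All the assertions follow.
\end{proof}

We turn to entropy. Write $g_V$ for the centered Gaussian law, or its density,
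with covariance $V$. A vector is identified with a diagonal matrix. If
$\widehat Y$ has density $\varrho$ on $\R^N$, its \emph{score relative to $g_V$}
is $\eta=\nabla\log(\varrho/g_V)(\widehat Y)$. The next lemma is a version of the
usual entropy production formula.

\begin{lemma}\label{lemE}
On a compact time interval, let $dY=b\,dt+dL$ in $\R^N$. Suppose that the initial
value is square integrable, that $b$ is progressively measurable with
$\E\int|b|^2dt<\infty$, and that $L$ is a continuous martingale with
$d\langle L\rangle=\dot C\,dt$. Here $C(t)\ge0$ is deterministic and absolutely
continuous. Let $\Lambda(t)>0$ also be deterministic and absolutely continuous,
and put $V=C+\Lambda$. Let $\widehat Y(t)$ be $Y(t)$ plus an independent variable
of law $g_{\Lambda(t)}$. Denote by $K(t)$ and $\eta(t)$ its entropy and score
relative to $g_{V(t)}$. Then $K$ is absolutely continuous, and
$$\dot K=-\tfrac12\E\langle\dot V\eta,\eta\rangle+\E\langle b,\eta\rangle.$$
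\end{lemma}

\begin{proof}
By It\^o's formula, $\varrho_t(y)=\E g_{\Lambda(t)}(y-Y(t))$ satisfies
$$\partial_t\varrho=\operatorname{div}(\tfrac12\dot V\nabla\varrho-\jmath),\qquad
\jmath(y)=\E[b\,g_\Lambda(y-Y)].$$
The density $\varrho$ is bounded and $\partial_t\varrho\in L^1(dt\,dy)$. By the
Cauchy--Schwarz inequality, $\int|\nabla\varrho|^2/\varrho\le\tr\Lambda^{-1}$ and
$\int|\jmath|^2/\varrho\le\E|b|^2$. For
$\Phi_\epsilon(\varrho)=(\varrho+\epsilon)\log(1+\varrho/\epsilon)-\varrho$,
integration by parts gives
$$\frac d{dt}\int\Phi_\epsilon(\varrho)
=-\int\frac{\langle\frac12\dot V\nabla\varrho-\jmath,\nabla\varrho\rangle}
{\varrho+\epsilon}.$$
As $\epsilon\downarrow0$, we have
$\int\Phi_\epsilon(\varrho)+1+\log\epsilon\to\int\varrho\log\varrho$, and dominated
convergence applies on the right. It remains to add the derivative of
$\frac12\log\det(2\pi V)+\frac12\E\langle V^{-1}\widehat Y,\widehat Y\rangle$,
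which is
$$\tr(V^{-1}\dot V)-\tfrac12\E\langle\dot VV^{-1}\widehat Y,V^{-1}\widehat Y\rangle
+\E\langle b,V^{-1}\widehat Y\rangle.$$
Since $\E[\nabla\log\varrho(\widehat Y)\otimes\widehat Y]=-I$, the sum is the stated
expression.
\end{proof}

\begin{lemma}\label{lemF}
Let $\nu$ be a law on $\R^N$ with a second moment, and let $a\in[0,\infty)^N$. For
$\theta\in(0,\infty)^N$ put $k(\theta)=\Ent(\nu*g_\theta|g_{a+\theta})$ and
$i_n(\theta)=\E\eta_n^2$, where $\eta$ is the corresponding relative score.
\begin{itemize}
\item[(i)] $\partial k/\partial\theta_n=-i_n/2$, and $(a_n+\theta_n)^2i_n(\theta)$
is nonincreasing in every coordinate of $\theta$. Consequently, for
$\omega\in[0,\infty)^N$,
\begin{equation}\label{gap}
0\le k(\theta)-k(\theta+\omega)\le\frac12\sum_n
\frac{(a_n+\theta_n)\,\omega_n}{a_n+\theta_n+\omega_n}\,i_n(\theta).
\end{equation}
\item[(ii)] Suppose that all $a_n>0$ and $k(0):=\Ent(\nu|g_a)<\infty$. If $C\ge1$ and
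$\frac{\theta_n}{a_n+\theta_n}\le C\frac{\theta'_n}{a_n+\theta'_n}$ for all $n$, then
$k(0)-k(\theta)\le C\,(k(0)-k(\theta'))$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The derivative is given by Lemma \ref{lemE} with $Y$ constant in time. Let
$Y\sim\nu*g_\theta$, and let $Y'$ be $Y$ plus independent Gaussian noise of
covariance $\omega$. Let $s,s'$ be their ordinary scores. Then $\E[s|Y']=s'$ and
$\E[Y|Y']=Y'+\omega s'$. Therefore
$$\E[(a+\theta)s+Y\,|\,Y']=(a+\theta+\omega)s'+Y',$$
and Jensen's inequality gives the monotonicity. Integrating along the segment from
$\theta$ to $\theta+\omega$ proves \eqref{gap}.

(ii) Use the variables $x_n=\theta_n/(a_n+\theta_n)$. Then
$-\partial k/\partial x_n=(a_n+\theta_n)^2i_n/(2a_n)$ is nonnegative and
nonincreasing in every coordinate. So $t\mapsto k(0)-k(tx)$ is concave. It tends
to $0$ as $t\downarrow0$, by data processing and lower semicontinuity. Hence
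$k(0)-k(x)\le C(k(0)-k(x/C))\le C(k(0)-k(x'))$.
\end{proof}

We can now define the terms in \eqref{defJ}, in the situation of Lemma \ref{lemA}
or Lemma \ref{lemB}. For a law $\mu$ on $X$, let $\nu$ be its marginal on
$e_1,\dots,e_N$. Take $a=(q_1,\dots,q_N)$ and $\theta=(\tau,\dots,\tau)$, and set
$K_\mu^N(\tau)=k(\theta)$ and $\I^N_\mu(\tau)=\sum_{n\le N}i_n(\theta)$. Both are
infinite if $\nu$ has no second moment. Both increase with $N$, by Jensen's
inequality and the product form of $\gamma$. Their limits are denoted by
$K_\mu(\tau)$ and $\I_\mu(\tau)$. In particular $K_\mu(0)=\Ent(\mu|\gamma)$.

When $\nu$ has a second moment, convexity of entropy gives $K^N_\mu(\tau)=O(1/\tau)$.
Hence $K_\mu(\tau)=\frac12\int_\tau^\infty\I_\mu$, and by Fubini's theorem
\begin{equation}\label{three}
\J_H(\mu)=
\begin{cases}
2(1-p)\int_0^\infty\tau^{-p}K_\mu(\tau)\,d\tau,& H>1/2,\\[2pt]
2\Ent(\mu|\gamma),&H=1/2,\\[2pt]
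2(p-1)\int_0^\infty\tau^{-p}\big(K_\mu(0)-K_\mu(\tau)\big)\,d\tau,&H<1/2.
\end{cases}
\end{equation}
The last expression is read as $+\infty$ if $K_\mu(0)=\infty$. By Lemma
\ref{lemF}(i), the function $(\|Q\|+\tau)^2\I_\mu(\tau)$ is nonincreasing. So for
each $\tau_*\asymp1$,
\begin{equation}\label{tail}
\J_H(\mu)\lesssim\int_0^{\tau_*}\tau^{1-p}\I_\mu(\tau)\,d\tau,
\qquad\text{and}\qquad K_\mu(0)\lesssim\J_H(\mu)\ \text{ if }H\le\tfrac12 .
\end{equation}

Finally we fix the phase space. Let $h\ge0$ be continuous on $(-\infty,0]$, with
$l=\int h\in(0,\infty)$. The space $\Bh$ consists of the left-continuous functions
$\psi:(-\infty,0]\to X$ with right limits for which
$$\|\psi\|_{\Bh}=\int_{-\infty}^0h(s)\sup_{s\le\theta\le0}|\psi(\theta)|\,ds<\infty.$$
This is the pathwise form of the space in \cite{lakhel}. Directly from the definition,
\begin{equation}\label{phase}
l|x(t)|\le\|x_t\|_{\Bh}\le l\sup_{0\le s\le t}|x(s)|+\|x_0\|_{\Bh}.
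\end{equation}

\section{Controllability Result}

A control is \emph{admissible} if it is progressively measurable for $(\F_t)$ and
its energy $\E\int_0^T|u|^2dt$ is finite.

\begin{definition}
A mild solution of \eqref{eq1} is a left-continuous process with $x_0=\varphi$,
continuous on $[0,T]$ apart from jumps at the $t_k$, such that on $[0,T]$
\begin{align*}
x(t)={}&S(t)(\varphi(0)-g(0,\varphi))+g(t,x_t)+A\int_0^tS(t-s)g(s,x_s)\,ds+Z(t)\\
&+\int_0^tS(t-s)[f(s,x_s)+Bu(s)]\,ds+\sum_{0<t_k<t}S(t-t_k)I_k(x(t_k)).
\end{align*}
\end{definition}

\begin{definition}
For a law $\mu$ on $X$, let $\mathcal E(\mu)$ be the infimum of the energies of the
admissible controls for which $x(T)$ has law $\mu$. We call $\mu$ \emph{reachable}
if $\mathcal E(\mu)<\infty$.
\end{definition}

The control will be built with the one-dimensional transport inequality.

\begin{theorem}[Talagrand \cite{tal}]\label{tal}
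Let $\Delta$ have law $g_w$ on $\R$, $w>0$, and let $\Psi$ be the nondecreasing map
that sends $g_w$ to $\nu$. Then $\E(\Psi(\Delta)-\Delta)^2\le2w\Ent(\nu|g_w)$.
\end{theorem}

Our hypotheses are as follows.

\begin{itemize}
\item[$(\mathcal H.1)$] $A$ generates an analytic semigroup, and $Z$ has a
continuous $X$-valued version.
\item[$(\mathcal H.2)$] Either $1/2<H<1$, or $1/4<H\le1/2$ and $-A$ is self-adjoint
with an orthonormal eigenbasis and eigenvalues $\lambda_n\ge\lambda_*>0$.
\item[$(\mathcal H.3)$] The map $f:[0,T]\times\Bh\to X$ is Lipschitz in its second
variable, uniformly in $t$, and $f(\cdot,0)$ is bounded. The process $f(t,x_t)$ is
progressively measurable whenever $x$ is adapted and piecewise continuous. The maps
$I_k:X\to X$ are Lipschitz. The history $\varphi$ is $\F_0$-measurable, with
$\E\|\varphi\|_{\Bh}^2<\infty$.
\item[$(\mathcal H.4)$] The neutral term is of distributed type: there is a map
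$g_1$, with the properties required of $f$, such that
$g(t,x_t)=g(0,x_0)+\int_0^tg_1(s,x_s)\,ds$ whenever $x_0\in\Bh$ and $x$ is piecewise
continuous on $[0,T]$.
\item[$(\mathcal H.5)$] $B$ maps $U$ onto $X$.
\end{itemize}

No Lipschitz constant is required to be small.

\begin{theorem}\label{main}
Assume $(\mathcal H.1)$--$(\mathcal H.4)$. There is a constant $C$ such that the
following hold for every law $\mu$ on $X$.
\begin{itemize}
\item[(i)] $\J_H(\mu)\le C(1+\mathcal E(\mu))$.
\item[(ii)] Under $(\mathcal H.5)$, also $\mathcal E(\mu)\le C(1+\J_H(\mu))$. Thus
$\mu$ is reachable if and only if $\J_H(\mu)<\infty$.
\item[(iii)] If $B=I$ and $f,g,I_k,\varphi$ vanish, then
$$C^{-1}\J_H(\mu)\le\mathcal E(\mu)\le C\J_H(\mu),$$
where $C$ depends only on $H,T,M$ and, when $H\le1/2$, on $\lambda_*$.
\end{itemize}
\end{theorem}

\begin{proof}
Step 1 reduces the theorem to (iii). Steps 2 and 3 prove the lower bound on the
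energy, and Steps 4 to 6 construct the control.

\medskip
\noindent\emph{Step 1: Reduction to the linear equation.}
Put $F=f+g_1$, $t_0=0$, $E_0=\varphi(0)$ and $E_k=I_k(x(t_k))$. By
$(\mathcal H.4)$ and integration by parts, the mild equation for $t>0$ reads
$$x(t)=Z(t)+\int_0^tS(t-s)[F(s,x_s)+Bu(s)]\,ds+\sum_{k\ge0,\ t_k<t}S(t-t_k)E_k.$$
Apply Picard iteration between consecutive impulses, and use \eqref{phase} and
Gronwall's lemma. This gives a unique solution. It is adapted, and
$\E\sup_t|x(t)|^2\le C(1+\E\int|u|^2)$. Define
\begin{equation}\label{uv}
v(t)=Bu(t)+F(t,x_t)+\sum_{k\ge0,\ t_k<t}\frac{S(t-t_k)E_k}{T-t_k}.
\end{equation}
Then $v$ is admissible, $\E\int|v|^2\le C(1+\E\int|u|^2)$, and
\begin{equation}\label{lin}
x(T)=\xi+\int_0^TS(T-t)v(t)\,dt.
\end{equation}

Conversely, let $v$ be admissible. Put $x_0=\varphi$ and define, successively on the
intervals between impulses,
$$x(t)=Z(t)+\int_0^tS(t-s)v(s)\,ds+\sum_{k\ge0,\ t_k<t}\frac{T-t}{T-t_k}S(t-t_k)E_k.$$
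Under $(\mathcal H.5)$, solve \eqref{uv} for $u$ with a bounded right inverse of $B$.
Then $x$ is the mild solution for $u$, it satisfies \eqref{lin}, and
$\E\int|u|^2\le C(1+\E\int|v|^2)$. It is therefore enough to prove (iii).

In Steps 2 and 3, $\mu$ is the law of \eqref{lin}. We write $r=T-t$ and
$e(r)=\E|v(T-r)|^2$. A dot denotes $d/dt$ and a prime denotes $d/dr$. Let $P$ be the
orthogonal projection on the span of $e_1,\dots,e_N$. We apply Lemma \ref{lemE} to
$$Y(t)=P\Big(\E[\xi|\F_t]+\int_0^tS(T-s)v(s)\,ds\Big),$$
for which $b=PS(r)v(t)$ and $C(t)=P(Q-R(r))P$. For every choice of $\Lambda$ we have
$K(0)=0$.

\medskip
\noindent\emph{Step 2: The lower bound for $H>1/2$.}
Fix $\rho\in(0,T]$ and $\tau=\rho^{2H}$. On the range of $P$ put
$$\delta(r)=c\int_0^rx^{2H-1}PS(x)S(x)^*P\,dx+\frac\tau2\min(r/\rho,1)^{1/2}I,$$
and take $\Lambda=PR(r)P+\tau I-\delta(r)$. By Lemma \ref{lemA}(ii),
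$\Lambda\ge\frac\tau2I$ for a small $c\asymp1$. We have $\dot V=\delta'(r)$ and
$K(T)=K^N_\mu(\tau)$.

Complete the square in Lemma \ref{lemE}. Using the first term of $\delta$ gives
$\dot K\lesssim r^{1-2H}e(r)$. For $r<\rho$, using the second term gives
$\dot K\lesssim\tau^{-1}(r\rho)^{1/2}e(r)$. Letting $N\to\infty$, we obtain
$$K_\mu(\rho^{2H})\lesssim\int_\rho^Tr^{1-2H}e(r)\,dr
+\rho^{1/2-2H}\int_0^\rho r^{1/2}e(r)\,dr.$$
Multiply by $\rho^{2H-2}$ and integrate over $(0,T)$. By Fubini's theorem,
$$\int_0^{T^{2H}}\tau^{-p}K_\mu(\tau)\,d\tau\lesssim\int_0^Te(r)\,dr.$$
Since $K_\mu(\tau)\ge\frac\tau2\I_\mu(2\tau)$, \eqref{tail} gives
$\J_H(\mu)\lesssim\int e$.

\medskip
\noindent\emph{Step 3: The lower bound for $1/4<H\le1/2$.}
All covariances are now diagonal. Put
$$\tau(r)=c\,r^{2H},\qquad \delta_n(r)=\frac{q_n\tau(r)}{q_n+\tau(r)}.$$
For a small $c\asymp1$ we have $\delta_n(r)<R_n(r)$, which is equivalent to
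$\tau(r)(q_n-R_n(r))<q_nR_n(r)$. Indeed, if $\lambda_nr\le1$, Lemma \ref{lemB} gives
$R_n(r)\gtrsim r^{2H}$. If $\lambda_nr\ge1$, the left side is
$\lesssim c\lambda_n^{-2}r^{4H-2}\le c\lambda_n^{-4H}$, and the right side is
$\gtrsim\lambda_n^{-4H}$. We also have
\begin{equation}\label{dprime}
\delta_n'(r)=\frac{2H}r\,\frac{\delta_n(q_n-\delta_n)}{q_n}
\gtrsim\frac{r^{2H-1}}{(1+(\lambda_nr)^{2H})^2}\gtrsim r^{2H-1}e^{-2\lambda_nr}.
\end{equation}

Fix $\rho\in(0,T]$. We use Lemma \ref{lemE} with three amounts of smoothing,
$$\Lambda^-=R(r)-\delta(r),\qquad\Lambda^0=R(r),\qquad\Lambda^+=R(r)+\tau(\rho).$$
The first two are used on compact subintervals of $[0,T)$, and the third on $[0,T]$.
The reference covariances are $q-\delta(r)$, $q$ and $q+\tau(\rho)$. Write
$K^-,K^0,K^+$ for the entropies, and $i_n^-,i_n^0,i_n^+$ for the second moments of
the coordinates of the scores. Lemma \ref{lemF}(i) gives
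\begin{equation}\label{mono}
i_n^+\le i_n^0\le(1-\delta_n/q_n)^2\,i_n^-.
\end{equation}
Set
$$D(r)=\sum_{n\le N}\delta_n'\,i_n^-,\qquad
\beta(r)^2=\sum_{n\le N}\frac{\E b_n^2}{\delta_n'}.$$
By \eqref{dprime}, $r^{2H-1}\beta(r)^2\lesssim e(r)$. Lemma \ref{lemE},
\eqref{mono} and the Cauchy--Schwarz inequality give
\begin{equation}\label{dots}
\dot K^-\le-\tfrac12D+\beta\sqrt D,\qquad|\dot K^0|\le\beta\sqrt D,\qquad
|\dot K^+|\le\beta\sqrt D.
\end{equation}
The main point is that $D$ also controls the difference of the first two entropies.
By \eqref{gap} and the identity in \eqref{dprime},
$$0\le K^--K^0\le\frac12\sum_{n\le N}\frac{\delta_n(q_n-\delta_n)}{q_n}\,i_n^-
=\frac r{4H}D.$$
With $\epsilon=1-\frac1{4H}>0$, it follows that
\begin{align*}
\frac d{dt}\big[r^{2H-1}(K^--K^0)\big]
&\le r^{2H-1}\Big[\frac{1-2H}{4H}D-\frac12D+2\beta\sqrt D\Big]\\
&\le r^{2H-1}\Big[-\frac\epsilon2D+\frac2\epsilon\beta^2\Big].
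\end{align*}
The differentiated quantity is nonnegative and vanishes at $t=0$. Hence
\begin{equation}\label{diss}
\int_0^Tr^{2H-1}\big(D+\beta\sqrt D\big)\,dr\lesssim\int_0^Te(r)\,dr.
\end{equation}

By lower semicontinuity, $K^N_\mu(0)\le\liminf_{t\uparrow T}K^0(t)$. So
\eqref{dots} and \eqref{diss} give $K_\mu^N(0)\lesssim\int e$. This settles the case
$H=1/2$.

Let $H<1/2$. At time $T-\rho$, \eqref{gap} and \eqref{mono} give
$K^0-K^+\le\frac12\sum\delta_ni_n^0\le\rho D(\rho)/(4H)$. Integrate \eqref{dots} from
that time to $T$:
$$\frac{\tau(\rho)}2\,\I_\mu^N(\tau(\rho))\le K_\mu^N(0)-K^N_\mu(\tau(\rho))
\le\frac{\rho D(\rho)}{4H}+2\int_0^\rho\beta\sqrt D\,dr.$$
Multiply by $\rho^{2H-2}$ and integrate over $(0,T)$. Since
$\int_r^T\rho^{2H-2}d\rho\lesssim r^{2H-1}$, \eqref{diss} yields
$\int_0^{\tau(T)}\tau^{1-p}\I^N_\mu(\tau)\,d\tau\lesssim\int e$. Now let
$N\to\infty$ and use \eqref{tail}.

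\medskip
\noindent\emph{Step 4: A non-anticipating decomposition of $\xi$.}
Put $m_0=0$. For $j\ge1$ put
$$m_j=Q(Q+\tau_j)^{-1}O_j\quad\text{if }H>\tfrac12,\qquad
m_j=\E[\xi|\F_{T_j}]\quad\text{if }H\le\tfrac12,$$
with $O_j$ from Lemma \ref{lemA}(iii). In the first case
$m_j=\E[\xi|O_1,\dots,O_j]$. In both cases $m_j$ is $\F_{T_j}$-measurable, and $(m_j)$
is a Gaussian martingale in its own filtration, with independent coordinates.

Let $\delta_{j,n}$ be the variance of $\langle\xi-m_j,e_n\rangle$. For $j\ge1$ it
equals $q_n\tau_j/(q_n+\tau_j)$ in the first case and $R_n(r_j)$ in the second. The
variables $\Delta_{j,n}=\langle m_{j+1}-m_j,e_n\rangle$ are independent, with
variances $w_{j,n}=\delta_{j,n}-\delta_{j+1,n}>0$. Their sum over $j\ge0$ is
$\xi_n=\langle\xi,e_n\rangle$.

Let $w_j$ be the diagonal operator with entries $w_{j,n}$. There is $\vartheta\in[0,1/2)$
such that
\begin{equation}\label{wj}
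\|w_j^{1/2}\|\lesssim r_j^H,\qquad
\|AS(r)w_j^{1/2}\|\lesssim r_j^{H-1}(r_j/r)^\vartheta\quad(0<r\le r_j).
\end{equation}
The first bound follows from $w_{j,n}\le\delta_{j,n}$. For $H>1/2$, the second holds
with $\vartheta=1-H$, by $w_j\le Q$ and Lemma \ref{lemA}(i). For $H\le1/2$ it holds
with $\vartheta=0$, by $w_{j,n}\le q_n-R_n(r_{j+1})$ and Lemma \ref{lemB}.

\medskip
\noindent\emph{Step 5: Changing the law of the increments.}
Assume $\J_H(\mu)<\infty$. Let $\Pi$ be the law of $(\Delta_{j,n})$. Let $\Pi^*$ be
the law of
$$\Big(\Delta_{j,n}+\frac{w_{j,n}}{q_n}(y_n-\xi_n)\Big)_{j,n},$$
where $y$ is an independent variable of law $\mu$. Under $\Pi^*$, the sums over $j$
are the coordinates of a variable of law $\mu$.

Let $\mathsf K_j$ be the entropy of $\Pi^*$ relative to $\Pi$ on the rows
$0,\dots,j-1$, with $\mathsf K_0=0$. For $i<j$, the residuals
$\Delta_{i,n}-w_{i,n}\langle m_j,e_n\rangle/(q_n-\delta_{j,n})$ are unchanged by the
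shift above, and they are independent of $(m_j,\xi,y)$. Thus $\mathsf K_j$ is the
relative entropy of the sum of these rows alone. Divide the $n$th coordinate of this
sum by $1-\delta_{j,n}/q_n$. The result is $y_n$ plus independent Gaussian noise of
variance
$$\theta_{j,n}=\frac{q_n\delta_{j,n}}{q_n-\delta_{j,n}}.$$
We claim that
\begin{equation}\label{sumK}
\sum_{j\ge0}r_j^{2H-1}(\mathsf K_{j+1}-\mathsf K_j)\lesssim\J_H(\mu).
\end{equation}

If $H>1/2$, then $\theta_{j,n}=\tau_j$ and $\mathsf K_j=K_\mu(\tau_j)$ for $j\ge1$. The
sum is at most $\sum r_j^{2H-1}K_\mu(\tau_{j+1})$. Since $K_\mu$ is nonincreasing,
\eqref{three} gives the claim.

If $H\le1/2$, then $\mathsf K_j\le K_\mu(0)\lesssim\J_H(\mu)$. This proves the claim
for $H=1/2$, and bounds the term $j=0$ for $H<1/2$. For $j\ge1$,
$$\frac{\theta_{j,n}}{q_n+\theta_{j,n}}=\frac{R_n(r_j)}{q_n}
\lesssim\frac{r_j^{2H}}{q_n+r_j^{2H}}.$$
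Apply Lemma \ref{lemF}(ii) and let $N\to\infty$. We obtain
$$\mathsf K_{j+1}-\mathsf K_j\le K_\mu(0)-\mathsf K_j\lesssim K_\mu(0)-K_\mu(r_j^{2H}).$$
The claim again follows from monotonicity and \eqref{three}.

We now realize $\Pi^*$ on the given probability space. Order the pairs $(j,n)$
lexicographically. Suppose that the predecessors of $\Delta^*_{j,n}$ have been defined.
Take the $\Pi^*$-conditional law of the coordinate $(j,n)$ given these values. Let
$\Delta^*_{j,n}$ be the image of $\Delta_{j,n}$ under the nondecreasing map from
$g_{w_{j,n}}$ to that law.

Since $\Delta_{j,n}$ is independent of its predecessors, $(\Delta^*_{j,n})$ has law
$\Pi^*$. Its row $j$ is $\F_{T_{j+1}}$-measurable. By Theorem \ref{tal} and the chain
rule for entropy,
\begin{equation}\label{dj}
d_j=\sum_n\frac{\Delta^*_{j,n}-\Delta_{j,n}}{\sqrt{w_{j,n}}}\,e_n
\qquad\text{satisfies}\qquad\E|d_j|^2\le2(\mathsf K_{j+1}-\mathsf K_j).
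\end{equation}

\medskip
\noindent\emph{Step 6: The control.}
Let $\chi_j(t)=(t-T_{j+1})_+/r_{j+1}$, and put
$$v_j(t)=\big[\dot\chi_j(t)S(T-t)-2\chi_j(t)AS(T-t)\big]w_j^{1/2}d_j .$$
This process vanishes before $T_{j+1}$, so it is progressively measurable. By
\eqref{wj},
$$|v_j(T-r)|\lesssim r_j^{H-1}(r_j/r)^\vartheta|d_j|\,1_{r\le r_{j+1}}.$$
Moreover,
$$\int_0^TS(T-t)v_j(t)\,dt
=\int_0^T\frac d{dt}\big[\chi_j(t)S(2T-2t)\big]w_j^{1/2}d_j\,dt=w_j^{1/2}d_j.$$
Set $v=\sum_jv_j$. Then
$$\|v\|_{L^2(T_i,T_{i+1};X)}\lesssim
\sum_{j\le i}2^{-(i-j)(1/2-\vartheta)}\,r_j^{H-1/2}|d_j|.$$
Young's inequality for sequences, \eqref{dj} and \eqref{sumK} give
$$\E\int_0^T|v|^2dt\lesssim\sum_jr_j^{2H-1}\E|d_j|^2\lesssim\J_H(\mu).$$
The same estimate shows that the series for $v$ converges in $L^2$. Finally, the $n$th
coordinate of \eqref{lin} is
$$\xi_n+\sum_j(\Delta^*_{j,n}-\Delta_{j,n})=\sum_j\Delta_{j,n}^*.$$
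So $x(T)$ has law $\mu$.
\end{proof}

For Gaussian targets the criterion is explicit. Put
$$\mathcal V=\Big\{a\in X:\ |a|_{\mathcal V}^2:=\sum_nq_n^{-p}\langle a,e_n\rangle^2<\infty\Big\}.$$

\begin{corollary}\label{gauss}
Assume $(\mathcal H.1)$--$(\mathcal H.5)$. Let $L^{-1}Q\le\Gamma\le LQ$ for some
$L\ge1$, and put $\Theta_{nk}=\langle(\Gamma-Q)e_n,e_k\rangle/\sqrt{q_nq_k}$. Then
$N(a,\Gamma)$ is reachable if and only if
$$a\in\mathcal V\qquad\text{and}\qquad
\sum_{n,k}\min(q_n,q_k)^{1-\frac1{2H}}\,\Theta_{nk}^2<\infty.$$
\end{corollary}

\begin{proof}
Compress $a$, $Q$ and $\Gamma$ to the first $N$ coordinates. Then
$$\I^N_\mu(\tau)=|(Q+\tau)^{-1}a|^2+
\tr\big[(Q+\tau)^{-1}(\Gamma-Q)(\Gamma+\tau)^{-1}(\Gamma-Q)(Q+\tau)^{-1}\big].$$
Up to a factor $L$, the trace equals
$\sum_{n,k\le N}q_nq_k\Theta_{nk}^2(q_n+\tau)^{-2}(q_k+\tau)^{-1}$. Symmetrize this in
$n,k$. For $0<q\le q'$ we have
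$$\int_0^\infty\frac{\tau^{1-p}\,d\tau}{(q+\tau)^2}\asymp q^{-p},\qquad
\int_0^\infty\frac{\tau^{1-p}\,d\tau}{(q+\tau)^2(q'+\tau)}\asymp\frac{q^{-p}}{q'}.$$
Theorem \ref{main} now gives the result.
\end{proof}

At $H=1/2$ this is the Feldman--H\'ajek condition for equivalence to $\gamma$. The next
corollary compares admissible controls with \emph{anticipating} ones. By these we mean
jointly measurable controls of finite energy, such as the control in \cite{lakhel}.

\begin{corollary}\label{causal}
Assume $(\mathcal H.1)$--$(\mathcal H.5)$.
\begin{itemize}
\item[(i)] Suppose that $H>1/2$ and $\sum_nq_n^{1-p}<\infty$. Then $\mu$ is reachable if
and only if $\int|x|_{\mathcal V}^2\,d\mu<\infty$, and anticipating controls reach no
other laws.
\item[(ii)] In every other case, no point mass is reachable. Moreover, some law that is
not reachable is attained by an anticipating control.
\end{itemize}
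\end{corollary}

\begin{proof}
Step 1 above is pathwise, so we may work with \eqref{lin} for both kinds of control. Let
$\mathcal Wv=\int_0^TS(T-t)v(t)\,dt$. Taking expectations shows that the least energy
for the target $N(a,Q)$ is $\inf\{\|v\|_{L^2}^2:\mathcal Wv=a\}$. By Theorem
\ref{main}(iii) and the preceding computation, this is $\asymp|a|^2_{\mathcal V}$. So
$\mathcal W$ maps $L^2(0,T;X)$ boundedly onto $\mathcal V$, with a bounded right inverse.

If $y$ has law $\mu$, each coordinate of the ordinary score of the smoothed marginal has
second moment at most $1/\tau$. Therefore
\begin{equation}\label{point}
i_n\le\frac1\tau-\frac2{q_n+\tau}+\frac{\E y_n^2+\tau}{(q_n+\tau)^2}
=\frac{q_n^2}{\tau(q_n+\tau)^2}+\frac{\E y_n^2}{(q_n+\tau)^2},
\end{equation}
with equality for point masses.

(i) Integrating \eqref{point} gives
$\J_H(\mu)\lesssim\sum q_n^{1-p}+\int|x|_{\mathcal V}^2d\mu$. Conversely,
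$\E|\xi|_{\mathcal V}^2=\sum q_n^{1-p}<\infty$. So $\xi+\mathcal Wv$ belongs to
$L^2(\Omega;\mathcal V)$ for every $v$ of finite energy.

(ii) Equality in \eqref{point} shows that $\J_H$ is infinite on point masses. For the
second assertion we construct a function $\widehat\xi$ of $\xi$ with
$|\widehat\xi-\xi|_{\mathcal V}$ bounded and with law $\mu$ satisfying $\J_H(\mu)=\infty$.
The right inverse of $\mathcal W$, applied to $\widehat\xi-\xi$, is then the required
anticipating control.

If $H\le1/2$, round $\xi_1$ to the nearest integer and keep the other coordinates. Then
$K_\mu(0)=\infty$, so $\J_H(\mu)=\infty$.

If $H>1/2$, put $c_n=q_n^{1-p}$ and $\epsilon_n^2=(1+c_1+\dots+c_n)^{-1/(1-p)}$. Since
$\sum c_n=\infty$, the Abel--Dini theorem gives
$$\sum c_n\epsilon_n^2<\infty,\qquad\sum c_n\epsilon_n^{2(1-p)}=\infty.$$
Round each $\xi_n$ to the lattice of mesh $\ell_n=\epsilon_n\sqrt{q_n}$. The first series
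bounds $|\widehat\xi-\xi|^2_{\mathcal V}$. Consider the set of points within $\ell_n/10$
of this lattice. For $\tau\le(\ell_n/20)^2$, it has probability at least $0.9$ under the
smoothed law of $\widehat\xi_n$. Since $\ell_n\le\sqrt{q_n}$, it has probability at most
$0.5$ under $g_{q_n+\tau}$. By Pinsker's inequality, the $n$th coordinate contributes at
least an absolute constant to $K_\mu(\tau)$ for these $\tau$. The coordinates are
independent, so \eqref{three} gives $\J_H(\mu)\gtrsim\sum\ell_n^{2(1-p)}=\infty$.
\end{proof}

\begin{remark}
The criterion cannot extend to $H\le1/4$. There $\tau^{1-p}$ is not integrable at $0$,
so $\J_H(\mu)=\infty$ for every $\mu\ne\gamma$, whereas deterministic controls reach
translates of $\gamma$. When $B$ is not onto, we prove only the necessary condition in
Theorem \ref{main}(i).
\end{remark}

\section{Example}

Consider, for $0<\zeta<\pi$ and $t\ne t_k$,
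\begin{equation}\label{ex}
\begin{split}
\partial_t\Big[y(t,\zeta)&-\int_{-\infty}^0G_1(\theta)P_1(y(t+\theta,\zeta))\,d\theta\Big]
=\partial_\zeta^2y(t,\zeta)+c(\zeta)u(t,\zeta)\\
&+\int_{-\infty}^0G_2(\theta)P_2(y(t+\theta,\zeta))\,d\theta+\partial_tB^H(t,\zeta).
\end{split}
\end{equation}
We impose Dirichlet boundary conditions and the jumps
$y(t_k^+,\zeta)-y(t_k^-,\zeta)=\iota_k(y(t_k^-,\zeta))$. The history is as in
$(\mathcal H.3)$, with $h(\theta)=e^{4\theta}$. The noise is fractional in time and white
in space. We assume that $P_1,P_2,\iota_k$ are Lipschitz on $\R$ and that
$c,1/c\in L^\infty(0,\pi)$. We also assume that $G_1\in C^1$, that $G_2$ is continuous,
and that $|G_1|+|G_1'|+|G_2|\le Ch$.

Take $X=U=L^2(0,\pi)$ and $A=\partial_\zeta^2$, so that $\lambda_n=n^2$. Hypotheses
$(\mathcal H.3)$ and $(\mathcal H.5)$ are immediate. Hypothesis $(\mathcal H.4)$ holds with
$$g_1(t,\psi)=G_1(0)P_1(\psi(0))-\int_{-\infty}^0G_1'(\theta)P_1(\psi(\theta))\,d\theta.$$

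By Lemma \ref{lemB}, $q_n\asymp n^{-4H}$. So the convolution can have values in $X$ only
if $H>1/4$. For a scalar fBm $\beta^H$, integration by parts bounds the $L^2(\Omega)$ norm
of $\int_s^te^{-n^2(t-x)}d\beta^H(x)$ by $C\min(t-s,n^{-2})^H$. When $H>1/4$ this gives
$$\E|Z(t)-Z(s)|^2\le C\sum_n\min(|t-s|,n^{-2})^{2H}\le C|t-s|^{2H-1/2}.$$
Since $Z$ is Gaussian, Kolmogorov's criterion yields $(\mathcal H.1)$.

Thus, for every $H\in(1/4,1)$, a law $\mu$ on $L^2(0,\pi)$ is reachable for \eqref{ex}
exactly when $\J_H(\mu)<\infty$. Here $\mathcal V=H_0^1(0,\pi)$ and
$q_n^{1-p}\asymp n^{2-4H}$, and the corollaries give the following.

\begin{enumerate}
\item If $H>3/4$, the reachable laws are those with a finite second moment in $H_0^1$.
Knowledge of the future noise adds none.
\item If $1/4<H\le3/4$, no deterministic state is reachable, and anticipating controls
attain strictly more laws than admissible ones.
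\item For $b\ge0$, let $\mu_b$ be the centered Gaussian law with independent Fourier
coefficients of variances $q_n(1+n^{-b})$. It is reachable if and only if $b>\frac32-2H$.
By Kakutani's theorem it is equivalent to $\gamma$ when $b>1/2$, and singular otherwise.
Its relative entropy is finite when $b>1/2$. Hence for $H>1/2$ some laws singular to
$\gamma$ are reachable, and for $H<1/2$ some laws of finite relative entropy are not.
\end{enumerate}

\end{document}
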